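# Online Stochastic Generalized Assignment with Demand Learning: Asymptotically Tight LP-Relative Ratios for Frequent Types

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the online generalized assignment problem with known i.i.d. arrivals of $m$ item types. Each type has an unknown demand distribution on $[0,1]$, and a demand is seen only after the item has been packed or rejected. Each type arrives at least $N$ times in expectation and has mean demand at least $\underline d$. Bins have integer capacities of at least $k$. We study safe algorithms, which pack only into bins with one free unit, and compare them with the fluid linear program.

Let $\rho^*=\underline d/q$, where $q>\underline d$ solves $N\,\mathrm{kl}(\underline d,q)=\ln m$. Suppose that $m$ and $N\underline d$ tend to infinity and $\underline d$ stays bounded away from $1$. For Bernoulli demands we obtain the ratio $1-(1+o(1))(1-\rho^*)$ at every capacity, and show that it is optimal when $k\le N\underline d$. For arbitrary demand distributions we obtain $(1-1/k)\rho^*-o(1)$, which is optimal when $k\le N\underline d$ and $\underline d\to0$. Both guarantees follow from one non-asymptotic bound. The previous guarantee for this model covered only Bernoulli demands, lost a factor $1-1/\sqrt{k+3}$, and had a learning loss of cube-root order where ours is of square-root order.

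## 1 Introduction

In the online generalized assignment problem (GAP), items arrive one at a time, and each is either rejected or packed into a bin of limited capacity for a reward. The capacity that an item consumes is often random and poorly understood. A scheduler, for example, may know how often each kind of job arrives without knowing how long it runs.

Li, Li, Liu, Wang and Yan, cited below as Li et al., introduced a model for this situation. Types arrive i.i.d. with known probabilities, and each type has an unknown demand distribution that must be learned while packing. Their algorithm rejects an $\alpha$ fraction of the items, estimates the distributions, and then runs a magician procedure in each bin. For Bernoulli demands, their Theorem 4.6 gives the ratio

$$\frac{1-\alpha}{1+\delta+\epsilon/\underline d}\left(1-\frac1{\sqrt{k+3}}\right)\tag{1}$$

with probability at least $1-me^{-\alpha N/8}-me^{-\delta^2\underline d^2\alpha N}-2me^{-\epsilon^2\alpha N}$. The benchmark in their proof is the fluid linear program (LP); see Section 2.

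This guarantee has three limitations. It covers only Bernoulli demands. It loses $1/\sqrt{k+3}$ however frequent the types are. Finally, the probability bound is positive only if both $\delta$ and $\epsilon/\underline d$ exceed $\sqrt{\ln m/(\alpha N\underline d^2)}$, so the first factor of (1) loses at least $\min\{1/2,(\ln m/(N\underline d^2))^{1/3}\}$.

**Contributions.** Put $\lambda=N\underline d$, a lower bound on the expected total demand of each type. Define

$$\rho^*=\frac{\underline d}{q},\qquad\text{where } q\in(\underline d,1)\text{ solves } N\,\mathrm{kl}(\underline d,q)=\ln m,$$

and $\mathrm{kl}$ is the binary relative entropy. All ratios below are in expectation and relative to the LP.

1. *Bernoulli demands.* For every $k\ge1$ we obtain the ratio $1-O(\sqrt{\ln m/\lambda})$. The capacity factor of (1) disappears.
2. *Arbitrary demands on $[0,1]$.* We obtain $1-1/k-O(\lambda^{-1/3}+\sqrt{\ln m/\lambda})$.
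3. *Tight asymptotics.* Let $m,\lambda\to\infty$, with $\underline d$ bounded away from $1$ and $k\le\lambda$. The best ratio of a safe algorithm for Bernoulli demands is $1-(1+o(1))(1-\rho^*)$. If also $\underline d\to0$, the best safe ratio for arbitrary demands is $(1-1/k)\rho^*+o(1)$.

In the setting of item 3, when $\lambda\gg\ln m$, the optimal Bernoulli loss is

$$(1+o(1))\sqrt{\frac{2(1-\underline d)\ln m}{N\underline d}}.$$

The result also covers scarce data. If $\lambda=\ln m$ and $\underline d\to0$, the optimal Bernoulli ratio tends to about $0.318$, whereas (1) tends to $0$.

The algorithm reserves pieces of bins for single types, so that random fluctuations average out over a type rather than over a bin. It chooses the reservations by solving a transportation problem with randomly perturbed demand estimates. The analysis does not add up confidence radii, which would lose a constant factor. It uses a telescoping argument instead.

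**Related work.** With known distributions, Alaei, Hajiaghayi and Liaghat [2013] obtain $1-1/\sqrt k$, and Alaei [2014] obtains $1-1/\sqrt{k+3}$ for Bernoulli demands. Jiang, Ma and Zhang [2022] give tight LP-relative constants for the $k$-unit problem. These results allow non-identical arrivals and rare types, and their losses are of order $1/\sqrt k$. For i.i.d. arrivals with $\lambda$ large compared with $k\ln m$ and $k^{3/2}$, our loss is smaller even though the distributions are unknown.

Devanur et al. [2019], Kesselheim et al. [2018] and Faw, Singla and Wang [2026] obtain near-optimal ratios with little distributional information. They assume large capacities and see consumption before deciding. Unknown consumption is learned in bandits with knapsacks [Badanidiyuru et al., 2018], including its full-feedback version [Immorlica et al., 2022], where the guarantees improve as budgets grow. Cheung et al. [2022] combine such learning with adversarial arrivals. We know of no earlier determination of the optimal ratio in the model of Li et al.

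Several of our tools have earlier sources.

- Reserving offline vertices for types goes back to Feldman et al. [2009]. For the benefit of frequent types in stochastic matching, see Haeupler et al. [2011].
- Exponential perturbations and the "be the leader" argument are due to Kalai and Vempala [2005].
- Geometric re-solving times appear in Agrawal et al. [2014].
- Our estimator is built from a betting martingale [Waudby-Smith and Ramdas, 2024], tuned to the Kullback–Leibler confidence bound [Garivier and Cappé, 2011].
- Lemma 4.2 is a form of the classical monotonicity of network flows [Gale and Politof, 1981].
- The hardness proof uses a change of measure in the manner of Lai and Robbins [1985].

## 2 Preliminaries

There is a set $U$ of bins with integer capacities $c_u\ge k\ge1$, and a set $V$ of $m\ge2$ types. In each of $T$ periods an independent item arrives. It has type $v$ with known probability $p_v$, where $p_vT\ge N$. Its demand is drawn from an unknown distribution on $[0,1]$ with mean $d_v\ge\underline d$, where $\underline d\in(0,1)$ is known.

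Packing the item into bin $u$ earns a known reward $r_{uv}\ge0$. As in Li et al., the demand is revealed after the decision, even if the item is rejected. We write $\lambda_v=p_vTd_v\ge\lambda$.

An algorithm is *safe* if it packs only into bins with at least one free unit. The magician procedures of Alaei et al. and Li et al. are safe, and so is our algorithm. The model of Li et al. also permits unsafe attempts, which fail at no cost if the item does not fit. Our positive results hold with or without this permission.

**Linear Program Benchmark.** Let LP be the optimal value of

$$\max\sum_{u,v}r_{uv}x_{uv}\quad\text{s.t.}\quad\sum_ux_{uv}\le p_vT,\qquad\sum_vd_vx_{uv}\le c_u,\qquad x\ge0.\tag{2}$$

**Lemma 2.1.** *LP bounds the expected reward of every safe policy that sees each demand only after its decision, even if the policy knows the distributions and the sequence of types.*

Li et al. state this bound for an optimum that also knows the realized demands. That stronger statement is false. With one bin, unit rewards and Bernoulli$(1/2)$ demands, $\mathrm{LP}\le2k$, while packing all items of demand zero earns $T/2$ in expectation. Their proof of (1) compares the algorithm with LP, and we use the same benchmark.

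**Competitive Ratio.** The ratio of an algorithm is the infimum of $\mathbb E[\mathrm{ALG}]/\mathrm{LP}$ over instances with given $(m,N,\underline d,k)$. Let $\Gamma_{\rm Ber}$ and $\Gamma_{\rm all}$ be the suprema of this ratio over safe algorithms, for Bernoulli and for arbitrary demands respectively.

Let $\mathrm{kl}(a,q)=a\ln\frac aq+(1-a)\ln\frac{1-a}{1-q}$. For $\theta>0$, define $q(\theta)\in(\underline d,1)$ by $\mathrm{kl}(\underline d,q(\theta))=\theta$, and put $\rho(\theta)=\underline d/q(\theta)$. Thus $\rho^*=\rho(\ln m/N)$.

**Lemma 2.2.** *The function $\rho$ is decreasing, and the following hold.*

*(a) $1-\rho(c\theta)\le c\,(1-\rho(\theta))$ for $c\ge1$.*

*(b) $1-\rho(\theta)\le\sqrt{2\theta/\underline d}$. Also $\theta\le\frac{(q-\underline d)^2}{q(1-q)}$, where $q=q(\theta)$.*

*(c) If $\underline d$ is bounded away from $1$ and $\theta/\underline d\to0$, then $1-\rho(\theta)\sim\sqrt{2(1-\underline d)\theta/\underline d}$.*

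All proofs are in the appendix.

## 3 Slot reservation

We begin with the packing subroutine. A *plan* is a matrix $y\ge0$ with $\sum_vy_{uv}\le c_u$ for every $u$. The entry $y_{uv}$ is the capacity of bin $u$ intended for type $v$. Put $R_v(y)=\sum_ur_{uv}y_{uv}$ and

$$A(y)=\sum_v\frac{R_v(y)}{d_v},\qquad F(y)=\max\Big\{A(z):0\le z\le y,\ \sum_uz_{uv}\le\lambda_v\ \ \forall v\Big\}.$$

Thus $A(y)$ is the value of the plan if all its capacity is used, and $F(y)$ is the value that the expected demand can support. Substituting $z_{uv}=d_vx_{uv}$ in (2) shows that $F(y)\le\mathrm{LP}$.

Fix an integer $s\in[1,k]$, and cut each bin into *slots* with integer sizes in $[s,2s)$. Put

$$\gamma=\begin{cases}1&\text{if all demands are Bernoulli,}\\ 1-1/s&\text{otherwise.}\end{cases}$$

**Definition 3.1 (reservation procedure).** A phase of *share* $\beta$ consists of at least $\beta T-1$ consecutive periods, and receives each slot independently with probability $\beta$. Given a plan $y$, each received slot of bin $u$ is independently reserved for type $v$ with probability $y_{uv}/c_u$, and is left unused with the remaining probability. An item of type $v$ goes to a slot with largest $r_{uv}$ among its reserved slots that have at least one free unit. If there is no such slot, the item is rejected.

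**Analysis.** The procedure is safe and needs no knowledge of the demands. Its random fluctuations are governed by $\lambda$.

**Theorem 3.2.** *For a fixed plan $y$, the expected reward of a phase of share $\beta$ is at least*

$$\gamma\beta\left(1-2\sqrt{\frac{s}{\beta\lambda}}\right)F(y).$$

In particular, with known Bernoulli distributions, a single phase with $s=1$ has ratio $1-2/\sqrt\lambda$.

## 4 Main algorithm

For weights $w\in\mathbb R_{>0}^V$ and supplies $\sigma\in\mathbb R_{\ge0}^V$, consider the transportation problem

$$\Psi(w,\sigma)=\max\Big\{\sum_vw_vR_v(y):\ y\text{ is a plan},\ \sum_uy_{uv}\le\sigma_v\ \ \forall v\Big\}.$$

Let $y(w,\sigma)$ be its lexicographically largest optimal solution. With $w^*_v=1/d_v$ and $\sigma^*_v=\lambda_v$, we have $\mathrm{LP}=\Psi(w^*,\sigma^*)$. We estimate $w^*$ and $\sigma^*$ from separate samples.

Fix $\eta\in(0,1/8]$, and set

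$$\theta=\frac{\ln m}{(1-\eta)^3N},\qquad q=q(\theta),\qquad b=\frac{q-\underline d}{q(1-q)},\qquad\phi(x)=1+b(q-x).$$

Then $\phi(1)=\underline d/q$ and $\phi(0)=(1-\underline d)/(1-q)$, so $\phi>0$ on $[0,1]$.

*Weights.* Take a sample of Poisson$(t)$ items, and let $X_{v,1},X_{v,2},\dots$ be its demands of type $v$. Draw independent exponential variables $\xi_v$ of mean one, and put

$$\tilde d_v(t)=q+\frac{\ln m-\xi_v-\sum_i\ln\phi(X_{v,i})}{b\,p_vt},\qquad w_v(t)=\frac1{\max\{\tilde d_v(t),\underline d/2\}}.\tag{3}$$

The variables $\tilde d_v(t)$, $v\in V$, are independent by Poisson splitting.

*Supplies.* Take a separate sample of Poisson$(h)$ items. Mark each item independently with probability equal to its demand, and let $S_v$ count the marked items of type $v$. The $S_v$ are independent Poisson variables with means $h\lambda_v/T$. Put

$$\hat\sigma_v(h)=S_vT/h.\tag{4}$$

*Phases.* Let $J$ be the least nonnegative integer with $(1-\eta)^J\le\lambda^{-1/2}$. For integers $j\le J$, put

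$$\alpha_j=(1-\eta)^{J-j},\qquad\beta_j=\alpha_j-\alpha_{j-1}=\eta\alpha_j,\qquad t_j=\alpha_{j-3}T,\qquad h_j=\eta\,\alpha_{j-2}T.$$

Phase $j\in\{1,\dots,J\}$ consists of the periods in $(\alpha_{j-1}T,\alpha_jT]$.

```
Algorithm 1: Perturbed reservation
Parameters: η in (0, 1/8], integer s in [1, k]

1: cut the bins into slots; independently give each slot to phase j
   with probability β_j (and to no phase with probability α_0)
2: reject the items of all periods up to α_0 T
3: for j = 1, ..., J do
4:     {Estimation, with fresh randomness}
5:     draw independent P ~ Poisson(t_j) and P' ~ Poisson(h_j)
6:     if P + P' > α_{j-1} T then set y^j = 0
7:     else
8:         compute w(t_j) by (3) from the first P items
9:         compute σ̂(h_j) by (4) from the next P' items
10:        set y^j = y(w(t_j), σ̂(h_j))
11:    {Packing}
12:    run the reservation procedure with plan y^j in phase j
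```

**Analysis.** The first lemma collects the properties of the demand estimates. Part (a) is the reason for the exponential perturbation.

**Lemma 4.1.** *Let $\lambda\ge1$.*

*(a) The variable $\Delta_v(t)=t(\tilde d_v(t)-d_v)$ is stochastically nondecreasing in $t>0$.*

*(b) $\Pr[\tilde d_v(t)<d_v/2\text{ for some }v]\le e^{-\sqrt\lambda\,t/(4T)}$.*

*(c) For $t=(1-\eta)^3T$, we have $\mathbb E\max\{\tilde d_v(t),d_v\}\le d_v/\rho(\theta)$.*

The transportation problem may favor types whose supplies are overestimated. The next two lemmas show that the resulting loss has no factor of $\ln m$.

**Lemma 4.2.** *If only $\sigma_v$ is increased, then no entry in column $v$ of $y(w,\sigma)$ decreases. The sum of that column grows by at most the increase in $\sigma_v$.*

**Lemma 4.3.** *Fix $w$. Let $\hat\sigma=\hat\sigma(h)$, $\mu=h\lambda/T$ and $y=y(w,\hat\sigma)$. Then*

*(a) $\big(1-\frac1{2\sqrt\mu}\big)\Psi(w,\sigma^*)\le\mathbb E\,\Psi(w,\hat\sigma)\le\Psi(w,\sigma^*)$;*

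*(b) $\mathbb EF(y)\ge\mathbb EA(y)-\frac3{\sqrt\mu}\,\mathrm{LP}$.*

For the analysis only, define

$$\bar w_v(t)=\frac1{\max\{\tilde d_v(t),d_v/2\}},\qquad G(t)=t\,\mathbb E\,\Psi(\bar w(t),\sigma^*).$$

Since $\bar w(t)\le2w^*$, we have $G(t)\le2t\,\mathrm{LP}$. The true value of a plan pays for the growth of this potential.

**Lemma 4.4.** *Let $\lambda\ge1$, $0<t<t'$, $\mu=h\lambda/T$ and $y=y(w(t'),\hat\sigma(h))$. Then*

$$(t'-t)\,\mathbb EA(y)\ge G(t')-G(t)-2t'\left(\frac1{2\sqrt\mu}+e^{-\sqrt\lambda\,t/(4T)}\right)\mathrm{LP}.$$

Summing over the phases leaves, up to error terms, only the final potential. Lemma 4.1(c) bounds that potential from below, which gives the main theorem.

**Theorem 4.5.** *For every $\eta\in(0,1/8]$ and integer $s\in[1,k]$, Algorithm 1 is safe and satisfies*

$$\mathbb E[\mathrm{ALG}]\ \ge\ \gamma\left[\rho\!\left(\frac{\ln m}{(1-\eta)^3N}\right)-4\sqrt{\frac s{\eta\lambda}}-\frac{10}{\sqrt{\eta^3\lambda}}\right]\mathrm{LP},$$

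*where $\gamma=1$ for Bernoulli demands and $\gamma=1-1/s$ for arbitrary demands on $[0,1]$.*

Take $\eta=1/8$ and apply Lemma 2.2(a,b). The choices $s=1$ and $s=\min\{k,\lceil\lambda^{1/3}\rceil\}$ give items 1 and 2 of the contributions.

We have not optimized the constants, and for moderate $\lambda$ the bound can be weaker than (1). In that range one can keep the sampling phase of Li et al. and replace only their magicians. Let $\tilde d$ and $\tilde x$ be their estimates and their LP solution. On their good event $\tilde d\ge d$. Hence, on the remaining horizon, the plan $y_{uv}=\tilde d_v\tilde x_{uv}$ has $F(y)\ge\sum_{u,v}r_{uv}\tilde x_{uv}$. Theorem 3.2 with $\beta=s=1$ then replaces the last factor of (1) by $1-2/\sqrt{(1-\alpha)\lambda}$, with the same probability.

## 5 Hardness

The hard instance hides one type of small mean demand among $m-1$ types of larger mean demand.

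**Theorem 5.1.** *Let $N$ be an integer, $1\le k\le\lambda$ and $\epsilon\in(0,1/2)$. Put*

$$\rho'=\rho\!\left(\frac{(1-2\epsilon)\ln m}N\right),\qquad\omega=m^{-\epsilon}+\frac1\epsilon\sqrt{\frac8{\ln m}+\frac2{(1-\underline d)N}}.$$

*Then the following hold.*

*(a) $\Gamma_{\rm Ber}\le\rho'+2\omega(1-\rho')$.*

*(b) $\Gamma_{\rm all}\le(1-1/k)\rho'+\underline d/k+2\omega$.*

*(c) For arbitrary demands, even an algorithm that makes unsafe attempts has ratio at most $(1+k^{-1/2})(\rho'+2\omega+k^{-1/2})$.*

Together with Theorem 4.5, this determines the optimal ratios.

**Corollary 5.2.** *Let $m\to\infty$ and $\lambda\to\infty$, with $N$ an integer, $\underline d$ bounded away from $1$, and $1\le k\le\lambda$. Then*

$$1-\Gamma_{\rm Ber}=(1+o(1))(1-\rho^*).$$

*If also $\underline d\to0$, then*

$$\Gamma_{\rm all}=(1-1/k)\rho^*+o(1).$$

*The lower bounds on $\Gamma_{\rm Ber}$ and $\Gamma_{\rm all}$ require neither $k\le\lambda$ nor $\underline d\to0$.*

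For Bernoulli demands, a safe policy that knows the distributions loses only $2/\sqrt\lambda=o(1-\rho^*)$. The loss $1-\rho^*$ is therefore caused by learning, and not by slack in the LP.

## 6 Conclusions

We gave a learning algorithm for online stochastic GAP that handles all demand distributions on $[0,1]$ and loses no capacity-dependent factor for Bernoulli demands. Among safe algorithms, it is asymptotically optimal against the LP in the regimes of Corollary 5.2. We have not determined the optimal ratio for $k>\lambda$, for arbitrary demands with fixed $\underline d$ and $k$, or for Bernoulli demands with unsafe attempts.

## References

S. Agrawal, Z. Wang, and Y. Ye. A dynamic near-optimal algorithm for online linear programming. *Operations Research*, 2014.

S. Alaei. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. *SIAM Journal on Computing*, 2014.

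S. Alaei, M. Hajiaghayi, and V. Liaghat. The online stochastic generalized assignment problem. *APPROX*, 2013.

A. Badanidiyuru, R. Kleinberg, and A. Slivkins. Bandits with knapsacks. *Journal of the ACM*, 2018.

W. C. Cheung, W. Ma, D. Simchi-Levi, and X. Wang. Inventory balancing with online learning. *Management Science*, 2022.

K. P. Choi. On the medians of gamma distributions and an equation of Ramanujan. *Proceedings of the AMS*, 1994.

N. R. Devanur, K. Jain, B. Sivan, and C. A. Wilkens. Near optimal online algorithms and fast approximation algorithms for resource allocation problems. *Journal of the ACM*, 2019.

M. Faw, S. Singla, and Y. Wang. Online allocation using few samples. arXiv:2609.17343, 2026.

J. Feldman, A. Mehta, V. Mirrokni, and S. Muthukrishnan. Online stochastic matching: Beating $1-1/e$. *FOCS*, 2009.

D. Gale and T. Politof. Substitutes and complements in network flow problems. *Discrete Applied Mathematics*, 1981.

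A. Garivier and O. Cappé. The KL-UCB algorithm for bounded stochastic bandits and beyond. *COLT*, 2011.

B. Haeupler, V. Mirrokni, and M. Zadimoghaddam. Online stochastic weighted matching: Improved approximation algorithms. *WINE*, 2011.

N. Immorlica, K. A. Sankararaman, R. Schapire, and A. Slivkins. Adversarial bandits with knapsacks. *Journal of the ACM*, 2022.

J. Jiang, W. Ma, and J. Zhang. Tight guarantees for multi-unit prophet inequalities and online stochastic knapsack. arXiv:2107.02058, 2022.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 2005.

T. Kesselheim, K. Radke, A. Tönnis, and B. Vöcking. Primal beats dual on online packing LPs in the random-order model. *SIAM Journal on Computing*, 2018.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.

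Y. Li, Z. Li, L. Liu, H. Wang, and Z. Yan. Online stochastic generalized assignment problem with demand learning. Preprint.

I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society B*, 2024.

## Appendix A: Proofs

We use two elementary facts repeatedly. First,

$$\mathbb E(Z-\mathbb EZ)^+=\mathbb E(\mathbb EZ-Z)^+\le\tfrac12\sqrt{\operatorname{Var}Z}.$$

Second, given its type, an item's demand is independent of the decision made on it. The expected demand of the type-$v$ items sent to a bin is therefore $d_v$ times their expected number. We call this the *demand identity*.

### A.1 Proofs for Section 2

*Proof of Lemma 2.1.* Let $x_{uv}$ be the expected number of type-$v$ items packed into $u$. The arrival constraints of (2) clearly hold. The capacity constraints follow from the demand identity. ∎

*Proof of Lemma 2.2.* The map $q\mapsto\mathrm{kl}(\underline d,q)$ is convex and increasing on $[\underline d,1)$, and vanishes at $\underline d$. So $q(\theta)-\underline d$ is concave and increasing, and tends to $0$ as $\theta\to0$. Hence $q(c\theta)-\underline d\le c(q(\theta)-\underline d)$. Dividing by $q(c\theta)\ge q(\theta)$ proves (a).

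With $q=q(\theta)$,

$$\theta=\int_{\underline d}^q\frac{x-\underline d}{x(1-x)}\,dx.$$

The integrand is increasing by convexity, which gives the upper bound on $\theta$ in (b). Since $x(1-x)\le q$, we also have $\theta\ge(q-\underline d)^2/(2q)\ge\underline d(1-\rho(\theta))^2/2$. This completes (b).

Under the assumptions of (c), part (b) gives $q/\underline d\to1$. Then $x(1-x)\sim\underline d(1-\underline d)$ uniformly over the interval of integration, and (c) follows. ∎

### A.2 Proof of Theorem 3.2

Assume $\beta\lambda\ge4s$, since otherwise there is nothing to prove. For $x\ge0$, let $y_v(x)=\sum_{u:r_{uv}>x}y_{uv}$. The maximum defining $F$ is attained greedily in each column, so

$$F(y)=\sum_v\frac1{d_v}\int_0^\infty\min\{\lambda_v,y_v(x)\}\,dx.\tag{5}$$

Fix $v$ and $x$, and put $\mu=\beta\lambda_v$. Let $Y$ be the total size of the slots reserved for $v$ in bins with $r_{uv}>x$. Let $Z$ be the total demand of type $v$ in the phase. These variables are independent, and

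$$\mathbb EY=\beta y_v(x),\qquad\operatorname{Var}Y\le2s\,\mathbb EY,\qquad\mathbb EZ\ge\mu-1,\qquad\operatorname{Var}Z\le\mathbb EZ.$$

Let $L_v(x)$ be the demand packed into these slots. If one of them ends the phase with a free unit, then $L_v(x)=Z$. Otherwise each such slot, of size $z$, has load greater than $z-1\ge(1-1/s)z$. For Bernoulli demands this load equals $z$. In all cases $L_v(x)\ge\gamma\min\{Y,Z\}$.

If $Y$ or $Z$ has mean above $\mu$, scale it down to mean $\mu$. The variance bounds remain valid. Then

$$\mathbb E(\mu-Z)^+\le1+\tfrac12\sqrt\mu\le\sqrt\mu.$$

We also claim that $\mathbb E(Y-\mu)^+\le\mathbb EY\sqrt{s/\mu}$. If $\mathbb EY\ge\mu/2$, this follows from $\mathbb E(Y-\mu)^+\le\frac12\sqrt{2s\,\mathbb EY}$. If $\mathbb EY<\mu/2$, the pointwise bound

$$(Y-\mu)^+\le\frac{(Y-\mathbb EY)^2}{4(\mu-\mathbb EY)}$$

gives $\mathbb E(Y-\mu)^+\le s\,\mathbb EY/\mu$, which suffices because $s\le\mu$.

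Since $\min\{Y,Z\}\ge\min\{Y,\mu\}\min\{Z/\mu,1\}$, independence yields

$$\mathbb EL_v(x)\ge\gamma\big(1-2\sqrt{s/\mu}\big)\,\beta\min\{\lambda_v,y_v(x)\}.$$

By the demand identity, the expected reward is $\sum_vd_v^{-1}\int_0^\infty\mathbb EL_v(x)\,dx$. The theorem follows from (5) and $\mu\ge\beta\lambda$. ∎

### A.3 Proofs for Section 4

*Proof of Lemma 4.1.* Realize the samples for all $t$ by one Poisson process, and define

$$M_v(t)=e^{-bp_vt(q-d_v)}\prod_i\phi(X_{v,i}).$$

Since $\mathbb E\phi(X_{v,i})=1+b(q-d_v)$, this is a martingale with mean one. By (3),

$$\Delta_v(t)=\frac{\ln m-\xi_v-\ln M_v(t)}{bp_v}.$$

Integrating over $\xi_v$ gives

$$\Pr[\Delta_v(t)\le x]=\mathbb E\min\left\{1,\frac{M_v(t)e^{bp_vx}}m\right\}\le\frac{e^{bp_vx}}m.\tag{6}$$

(a) The expectation in (6) is that of a concave function of a martingale. It is therefore nonincreasing in $t$.

(b) Take $x=-td_v/2$ in (6) and sum over $v$. The probability is at most $e^{-b\lambda t/(2T)}$, so it suffices to show $b\ge1/(2\sqrt\lambda)$. If $q\ge2\underline d$, then $b\ge(q-\underline d)/q\ge1/2$. Otherwise Lemma 2.2(b) gives $b^2q\ge\theta$. Then $b^2\ge\theta/(2\underline d)\ge\ln2/(2\lambda)\ge1/(4\lambda)$.

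(c) Integrating (6) over $x<0$ gives $\mathbb E(d_v-\tilde d_v(t))^+\le1/(bp_vt)$. This is cancelled by the term $-\mathbb E\xi_v/(bp_vt)$ in $\mathbb E\tilde d_v(t)$. At the given $t$ we have $\ln m/(p_vt)\le\theta$. Concavity of $\ln\phi$ on $[0,1]$ therefore gives

$$\mathbb E\max\{\tilde d_v(t),d_v\}\le f(d_v),\qquad f(d)=q+\frac{\theta-d\ln\phi(1)-(1-d)\ln\phi(0)}b.$$

The function $f$ is affine. It satisfies $f(\underline d)=q$, because $\mathrm{kl}(\underline d,q)=\theta$. It also satisfies $f(0)\ge0$, because $\ln\phi(0)\le bq$. Hence $f(d)/d\le q/\underline d=1/\rho(\theta)$ for $d\ge\underline d$. ∎

*Proof of Lemma 4.2.* Order matrices first by objective value and then lexicographically. This total order $\succ$ is invariant under translation and positive scaling. Let $y$ and $y'$ be the optimal solutions before and after the increase.

View $y'-y$ as a flow on the bipartite graph of types and bins. Direct positive entries from types to bins, and negative entries from bins to types. Decompose the flow into simple cycles and simple paths, where each path runs from a vertex of positive net outflow to a vertex of positive net inflow.

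Let $g\ne0$ be one component, written as a signed matrix. Every entry, row sum and column sum of $y+g$ and of $y'-g$ lies between the corresponding values for $y$ and $y'$. Thus $y'-g$ is feasible after the increase, which implies $g\succ0$. It follows that $y+g$ is infeasible before the increase. This can happen only if $g$ raises the sum of column $v$.

So every component is a simple path starting at $v$. Its only edge at $v$ is outgoing, and hence $y'_{uv}\ge y_{uv}$ for all $u$.

If $y'\ne y$, the supply constraint of $v$ must be tight at $y$. Otherwise adding a small positive multiple of $g$ would improve $y$. The column sum therefore grows by at most the increase in $\sigma_v$. ∎

*Proof of Lemma 4.3.* Put $\mu_v=h\lambda_v/T\ge\mu$.

(a) The function $\Psi(w,\cdot)$ is concave and $\mathbb E\hat\sigma=\sigma^*$, which gives the upper bound. For the lower bound, multiply column $v$ of $y(w,\sigma^*)$ by $\min\{1,S_v/\mu_v\}$. The result is feasible for $\hat\sigma$, and each multiplier has mean at least $1-1/(2\sqrt\mu)$.

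(b) By (a), $\mathbb EA(y)\le\mathbb E\Psi(w^*,\hat\sigma)\le\mathrm{LP}$. We may therefore assume $\mu\ge9$.

Fix $v$, condition on all counts other than $S=S_v$, and put $\ell=\lfloor\mu_v\rfloor$. By Lemma 4.2, column $v$ of $y$ equals $z^1+\dots+z^S$. Here the vectors $z^i\ge0$ do not depend on $S$, and each has sum at most $T/h=\lambda_v/\mu_v$. Keeping fractions of these increments that total at most $\ell$ gives a column admissible in the definition of $F(y)$. We use the following rule.

- If $S\le\ell$, keep everything.
- If $\ell<S\le2\ell$, discard a fraction $(S-\ell)/\ell$ of each of the first $\ell$ increments.
- If $S>2\ell$, keep only the last $\ell$ increments.

Put $\kappa=2\,\mathbb E(S-\ell)^+/\ell$. We claim that for every $i$, conditional on $S\ge i$, the expected discarded fraction of $z^i$ is at most $\kappa$.

The median of a Poisson variable of mean $\mu_v$ is at least $\mu_v-\ln2$ [Choi, 1994]. Hence $\Pr[S\ge\ell]\ge1/2$. For $i\le\ell$, the discarded fraction is at most $(S-\ell)^+/\ell$, and the claim follows.

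For $i>\ell$, the increment is discarded only if $S\ge i+\ell$. The ratio $\Pr[S=a+\ell]/\Pr[S=a]$ decreases in $a$. Therefore

$$\Pr[S\ge i+\ell\mid S\ge i]\le\Pr[S\ge2\ell\mid S\ge\ell]\le\kappa,$$

where the last step is Markov's inequality. This proves the claim.

For $\mu_v\ge9$ we have $\kappa\le(2+\sqrt{\mu_v})/(\mu_v-1)\le3/\sqrt\mu$. Multiply the claim by $\Pr[S\ge i]$ and by the nonnegative value of $z^i$. Summing over $i$, removing the conditioning and summing over $v$ gives

$$\mathbb EF(y)\ge(1-3/\sqrt\mu)\,\mathbb EA(y).$$

Now use $\mathbb EA(y)\le\mathrm{LP}$. ∎

*Proof of Lemma 4.4.* The statement involves only the marginal laws of the estimates at $t$ and $t'$. By Lemma 4.1(a) and independence across types, we can couple them so that $\Delta_v(t')\ge\Delta_v(t)$ for all $v$. Take $\hat\sigma=\hat\sigma(h)$ independent of this pair.

Let $E$ be the event that $\tilde d_v(t)\ge d_v/2$ for all $v$. Work on $E$, fix $v$, and write $d=d_v$ and $\Delta=\Delta_v(t)$. Then $\tau d+\Delta\ge\tau d/2$ for all $\tau\ge t$. In particular $\tilde d_v(t')\ge d/2$, and $w_v=\bar w_v=1/\tilde d_v$ at both times. Moreover,

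$$\frac{\partial}{\partial\tau}\,\frac{\tau^2}{\tau d+\Delta}=\frac1d\left(1-\frac{\Delta^2}{(\tau d+\Delta)^2}\right)\le\frac1d.$$

Consequently

$$t'w_v(t')\le\frac{t'^2}{t'd+\Delta}\le t\,w_v(t)+\frac{t'-t}{d_v}.$$

Multiply by $R_v(y)$ and sum over $v$. The plan $y$ is optimal for $w(t')$ and feasible for the supplies $\hat\sigma$. So, on $E$,

$$t'\Psi(\bar w(t'),\hat\sigma)\le t\,\Psi(\bar w(t),\hat\sigma)+(t'-t)A(y).$$

Since $A(y)\ge0$, the following holds on every outcome:

$$(t'-t)A(y)\ge t'\Psi(\bar w(t'),\hat\sigma)-t\,\Psi(\bar w(t),\hat\sigma)-\mathbf 1_{E^c}\,t'\Psi(\bar w(t'),\hat\sigma).$$

Take expectations over $\hat\sigma$, using Lemma 4.3(a) and $\Psi(\bar w(t'),\sigma^*)\le2\,\mathrm{LP}$. Then take expectations over the estimates, and bound $\Pr[E^c]$ by Lemma 4.1(b). ∎

*Proof of Theorem 4.5.* Each slot belongs to at most one phase and never overflows, so the algorithm is safe. Assume $\lambda>1$, since otherwise the bound is negative. Put $e_j=(\beta_j\lambda)^{-1/2}$.

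*Packing.* The plan $y^j$ depends only on earlier items and on the estimation randomness. It is independent of the slot assignment and of the items of phase $j$. By Theorem 3.2, the expected reward of that phase is at least

$$\gamma\beta_j\big(\mathbb EF(y^j)-2\sqrt s\,e_j\,\mathrm{LP}\big).$$

*Sample sizes.* Let $\hat y^j$ be the plan that Steps 8–10 would produce from an infinite i.i.d. sequence extending the observed items. It equals $y^j$ unless $P+P'>\alpha_{j-1}T$. The variable $P+P'$ is Poisson with mean $\alpha_{j-2}T$. By Markov's inequality for its excess over the mean, this event has probability at most

$$\frac{\sqrt{\alpha_{j-2}T}}{2\eta\,\alpha_{j-1}T}=\frac1{2\eta\sqrt{\alpha_jT}}\le\frac{e_j}{2\sqrt\eta},$$

where we used $T\ge\lambda$.

*Supplies.* The parameter $\mu_j=h_j\lambda/T=(1-\eta)^2\beta_j\lambda$ satisfies $\mu_j^{-1/2}\le\frac87e_j$. Lemma 4.3(b), applied conditionally on the weights, and the bound $F\le\mathrm{LP}$ give

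$$\mathbb EF(y^j)\ge\mathbb EA(\hat y^j)-\left(\frac1{2\sqrt\eta}+\frac{24}7\right)e_j\,\mathrm{LP}.$$

*Telescoping.* We have $t_j-t_{j-1}=\eta t_j=\beta_jt_J$ and $t_{j-1}/T=(1-\eta)^4\alpha_j\ge\alpha_j/2$. Lemma 4.4 therefore gives

$$\beta_j\,\mathbb EA(\hat y^j)\ge\frac{G(t_j)-G(t_{j-1})}{t_J}-\beta_j\left(\frac{8e_j}{7\eta}+\frac2\eta\,e^{-\sqrt\lambda\,\alpha_j/8}\right)\mathrm{LP}.$$

The initial potential satisfies $G(t_0)/t_J\le2\alpha_0\,\mathrm{LP}\le2\,\mathrm{LP}/\sqrt\lambda$. For the final potential, Jensen's inequality and Lemma 4.1(c) give $\mathbb E\bar w_v(t_J)\ge\rho(\theta)/d_v$. Evaluating the objective at the fixed plan $y(w^*,\sigma^*)$ yields $G(t_J)/t_J\ge\rho(\theta)\,\mathrm{LP}$.

*Errors.* We have

$$\sum_j\beta_je_j\le\frac{\sqrt{\eta/\lambda}}{1-\sqrt{1-\eta}}\le\frac2{\sqrt{\eta\lambda}},\qquad\sum_j\beta_je^{-\sqrt\lambda\,\alpha_j/8}\le\int_0^\infty e^{-\sqrt\lambda\,x/8}\,dx=\frac8{\sqrt\lambda}.$$

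Summing over the phases,

$$\mathbb E[\mathrm{ALG}]\ge\gamma\left[\rho(\theta)-4\sqrt{\frac s{\eta\lambda}}-\frac{2\eta^{3/2}+17\sqrt\eta+\frac{48}7\eta+\frac{16}7}{\sqrt{\eta^3\lambda}}\right]\mathrm{LP}.$$

The last numerator is less than $10$ for $\eta\le1/8$. ∎

### A.4 Proofs for Section 5

*Proof of Theorem 5.1.* Take $T=mN$, $p_v=1/m$ and unit rewards. Use $n=\lfloor\lambda/k\rfloor$ bins of capacity $k$, so that the total capacity $C=nk$ lies in $[\lambda/2,\lambda]$. Put $\theta'=(1-2\epsilon)\ln m/N$ and $q'=q(\theta')$.

In instance $I_0$, every type has Bernoulli$(q')$ demand. Instance $I_v$ differs only in that type $v$ has Bernoulli$(\underline d)$ demand. Its LP value is $C/\underline d\ge N/2$.

Fix a safe algorithm. Let $a_v$ count the packed items of type $v$, and let $a=\sum_va_v$. The demand identity gives $\mathbb E_0a\le C/q'\le N$. We first show that

$$\frac1m\sum_v\mathbb E_va_v\le\omega N.\tag{7}$$

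Let $\Lambda_v$ be the log-likelihood ratio of $I_v$ to $I_0$ for the whole input. Under $I_v$, it is a sum of $T$ i.i.d. terms and has mean $N\theta'=(1-2\epsilon)\ln m$. Its variance is at most $N\,\mathbb E\,l(X)^2$. Here $X$ is Bernoulli$(\underline d)$, and

$$l(1)=\ln\frac{\underline d}{q'}<0,\qquad l(0)=\ln\frac{1-\underline d}{1-q'}>0.$$

Put $g(x)=x+e^{-x}-1\ge0$, so that $\mathbb Eg(l(X))=\theta'$. For $x\le0$ we have $x^2\le2g(x)$. For $x\ge0$ we have $g(x)\ge x^2/(2+x)$, and hence $x^2\le4g(x)+g(x)^2$. Since $(1-\underline d)g(l(0))\le\theta'$, it follows that

$$\mathbb E\,l(X)^2\le4\theta'+\frac{\theta'^2}{1-\underline d}.$$

By Chebyshev's inequality,

$$\pi:=\Pr_v[\Lambda_v>(1-\epsilon)\ln m]\le\frac1{\epsilon^2}\left(\frac4{\ln m}+\frac1{(1-\underline d)N}\right).$$

The number of arrivals of type $v$ has second moment at most $2N^2$. Change measure on the event $\Lambda_v\le(1-\epsilon)\ln m$, and apply Cauchy–Schwarz on its complement. This gives

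$$\mathbb E_va_v\le m^{1-\epsilon}\,\mathbb E_0a_v+N\sqrt{2\pi}.$$

Averaging over $v$ proves (7). Fix a type $v$ with $\mathbb E_va_v\le\omega N$.

Suppose that, under $I_v$, the expected number of packed items of demand one is at most $C'$. Then $\underline d\,\mathbb E_va_v+q'\,\mathbb E_v(a-a_v)\le C'$. Rearranging gives

$$\frac{\mathbb E_va}{C/\underline d}\le\rho'\frac{C'}C+2\omega(1-\rho').\tag{8}$$

(a) Take $C'=C$ in (8).

(b) In all instances, replace demand $0$ by a number $\zeta\in(0,1)$. The likelihood ratios and the bound $\mathbb E_0a\le N$ are unchanged, so (7) and (8) still hold. The LP value of $I_v$ is now at least $C/(\underline d+\zeta)$.

A safe algorithm can put $k$ items of demand one into a bin only if the first item in that bin has demand one. This has probability at most $q'$. We may thus take $C'=n(k-1+q')$. Use $\rho'q'=\underline d$ in (8), and let $\zeta\to0$.

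(c) Use the instances of (b) with $\zeta=\underline d/\sqrt k$. Let $a$ and $a_v$ count only the items sent to bins that have a free unit. Then (8) holds with $C'=C$. All other attempts together succeed at most $1/\zeta$ times per bin, which adds at most $k^{-1/2}C/\underline d$ to the reward. Finally, $\mathrm{LP}\ge C/(\underline d(1+k^{-1/2}))$. ∎

*Proof of Corollary 5.2.* We first note that $\sqrt\lambda(1-\rho^*)\to\infty$. Indeed, replacing $\ln m$ by $\min\{\ln m,\sqrt\lambda\}$ does not increase $1-\rho^*$, and Lemma 2.2(c) then applies.

Theorem 4.5 with $s=1$, together with Lemma 2.2(a), gives

$$1-\Gamma_{\rm Ber}\le\frac{1-\rho^*}{(1-\eta)^3}+\frac{14}{\sqrt{\eta^3\lambda}}.$$

If $\eta\to0$ sufficiently slowly, the right side is $(1+o(1))(1-\rho^*)$. Taking instead $s=\min\{k,\lceil\lambda^{1/3}\rceil\}$ gives $\Gamma_{\rm all}\ge(1-1/k)\rho^*-o(1)$. Neither argument uses $k\le\lambda$ or $\underline d\to0$.

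For the upper bounds, let $\epsilon\to0$ slowly enough that $\omega\to0$. Lemma 2.2(a) gives $1-\rho'\ge(1-2\epsilon)(1-\rho^*)$. Theorem 5.1(a) then yields $1-\Gamma_{\rm Ber}\ge(1-o(1))(1-\rho^*)$. When $\underline d\to0$, Theorem 5.1(b) yields $\Gamma_{\rm all}\le(1-1/k)\rho^*+o(1)$. ∎
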